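\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\ind{\mathbb{I}}
\def\bw{\mathbf{w}}
\def\be{\mathbf{e}}
\def\bI{\mathbf{I}}
\def\one{\mathbf{1}}
\def\W{\mathcal{W}}
\def\Z{\mathcal{Z}}
\def\F{\mathcal{F}}
\def\O{\mathcal{O}}

\begin{document}

\title{Excess Risk of Markov Chain SGD in Linear Time\\ without Smoothness or Fast Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the excess population risk of stochastic gradient descent when a Markov chain selects the examples from a training set of size $n$ (MC-SGD). For non-smooth convex losses, Wang, Lei, Ying and Zhou proved the bound $\O(\Lambda/\sqrt n)$ after order $n^2$ iterations, where the chain is symmetric and $\Lambda$ is at least its relaxation time $\tau$. We prove that the same algorithm attains $\O(\sqrt{\tau/n})$ after $n$ iterations, without reversibility or aperiodicity and from any initial state. This is optimal for $n$ iterations, and it also improves their bound for smooth losses. We then remove the relaxation time: if the $k$-step transition probabilities are $\O(1/n+k^{-\alpha})$ for some $\alpha>1$, then $n$ iterations give the minimax rate $\O(1/\sqrt n)$, however slowly the chain mixes. The condition on $\alpha$ is sharp. For $\alpha=1$ there are chains on which smooth losses still have rate $\O(1/\sqrt n)$, while non-smooth losses have rate no better than $n^{-1/4-\epsilon}$ for any constant stepsize. The upper bounds rest on a maximal inequality for the total influence of the training examples on the iterates, which holds for every fixed sampling order.
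\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) reads one training example per iteration. For convex Lipschitz losses, one pass over $n$ independent examples gives excess population risk $\O(1/\sqrt n)$, and this rate is minimax optimal \cite{ny}. In many applications, however, the learner cannot choose the next example. If the data are stored at the nodes of a network and the model moves between neighboring nodes, then the examples are read along a Markov chain \cite{johansson,sun}. Some are read many times before others are read at all, and the one-pass analysis no longer applies.

Wang, Lei, Ying and Zhou \cite{wlyz} gave the first generalization analysis of this algorithm, called MC-SGD. Let the transition matrix $P$ be symmetric, irreducible and aperiodic, let $\lambda_*$ be its second largest eigenvalue modulus, and put $\Lambda=1/\log\frac{2}{1+\lambda_*}$. Theorems 3 and 4 of \cite{wlyz} bound the excess population risk of the average of $T$ iterates by
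\begin{equation}\label{eq:old}
\O\Big(\frac{\Lambda\sqrt{\log n}}{\sqrt n}\Big)\ \text{ with }T\asymp n\ \text{ (smooth losses)},\qquad
\O\Big(\frac{\Lambda}{\sqrt n}\Big)\ \text{ with }T\asymp n^2\ \text{ (non-smooth losses)}.
\end{equation}

These bounds have two limitations. First, for non-smooth losses and stepsize $\eta$, the stability of SGD is of order $\eta\sqrt T$ in the worst case \cite{bassily}. This forces the quadratic number of iterations, and with $T\asymp n$ the same analysis gives no more than $n^{-1/4}$. Second, the factor $\Lambda$ is polynomial in $n$ for many networks. On a three- or four-dimensional torus, neither bound in \eqref{eq:old} tends to zero.

\medskip
\noindent{\bf Main contribution:} We address both limitations, with no change to the update rule or to the averaging.

\smallskip
$\bullet$ For every irreducible chain with uniform stationary distribution and relaxation time $\tau$, MC-SGD with $T\asymp n$ has excess risk $\O(\sqrt{\tau/n})$ on convex Lipschitz losses (Theorem~\ref{thm:gap}). Since $\tau\le\Lambda$, this improves both bounds in \eqref{eq:old}. A matching lower bound holds for all algorithms that follow the chain for $T\asymp n$ steps (Theorem~\ref{thm:lowgap}).

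\smallskip
$\bullet$ If $P^k(x,y)=\O(1/n+k^{-\alpha})$ with $\alpha>1$, the excess risk with $T\asymp n$ is $\O(1/\sqrt n)$, with no dependence on $\tau$ (Theorem~\ref{thm:kernel}). This covers tori of every fixed dimension at least three. The statement is false for $\alpha=1$, where smooth and non-smooth losses can have polynomially different rates (Theorem~\ref{thm:lowkernel}).

\smallskip
$\bullet$ Both upper bounds come from a new stability estimate (Theorem~\ref{thm:influence}). The usual analysis charges a squared deviation $\eta^2T$ to each example. We show that, for the part of the dependence that matters for the excess risk, this charge is paid once for the whole training set. As a consequence, non-smooth SGD keeps the one-pass rate under any fixed sampling order in which new examples arrive at a constant rate and each example is used a bounded number of times (Theorem~\ref{thm:order}).

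\medskip
\noindent{\bf Organization of the paper:} Subsection~\ref{sec:related} reviews earlier work and Section~\ref{sec:setting} sets up the problem. The upper bounds are stated in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:conclusion} lists open questions. All proofs are in the Appendix.

\subsection{Related Work}\label{sec:related}

\noindent{\bf Algorithmic Stability.} The stability approach of \cite{bousquet} was applied to SGD in \cite{hardt} for smooth losses, and in \cite{bassily,leiying} for non-smooth losses, where it needs order $n^2$ iterations to reach the rate $1/\sqrt n$. For smooth losses, \cite{nikolakakis} obtained generalization bounds for general data-independent batch schedules. The analysis of \cite{wlyz} was recently extended to decentralized MC-SGD in \cite{decentralized}. The excess risk bounds there also assume a symmetric chain, and use a quadratic number of iterations in the non-smooth case.

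\smallskip
\noindent{\bf Generalization of Non-smooth SGD.} The closest result to ours is due to Koren, Livni, Mansour and Sherman \cite{koren}. They showed that $n$ steps of SGD with i.i.d.\ uniform sampling, followed by a weighted average, give excess risk $\O(1/\sqrt n)$. We take two ideas from their work: a step on an unread example measures the population risk, and convexity limits the gain on examples already read. Their argument uses that the next index is uniform given the past, so that the noise of the old examples averages out. Under Markov sampling the next index is largely predictable and this averaging is lost. Theorem~\ref{thm:influence} replaces it. On the negative side, Vansover-Hager, Koren and Livni \cite{vansover} proved that SGD can overfit after two shuffled passes, or after order $n\log n$ i.i.d.\ steps. The loss in Theorem~\ref{thm:lowkernel} is a simple variant of the constructions in \cite{shalev,bassily,amir,koren,vansover}.

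\smallskip
\noindent{\bf Convergence Analysis of MC-SGD.} The optimization error of MC-SGD has been studied in \cite{johansson,duchi,sun,even}, among other works. Duchi et al.\ \cite{duchi} obtained upper and lower bounds that scale as the square root of the mixing time, and Even \cite{even} gave lower bounds in terms of hitting times. In our setting these results concern the empirical risk, and they do not by themselves bound the population risk.

\section{Problem Setting and Target of Analysis}\label{sec:setting}

\noindent{\bf Target of Generalization Analysis.} Let $\W\subseteq\R^d$ be closed and convex; $\W=\R^d$ is allowed. The training set $S=(z_1,\dots,z_n)$ consists of $n\ge2$ independent draws from a distribution on a space $\Z$. A measurable loss $f:\R^d\times\Z\to\R$ has population risk $F(\bw)=\E_z[f(\bw;z)]$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. Fix an initial point $\bw_0\in\W$.

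\begin{assumption}\label{ass:loss}
For every $z$, the function $f(\cdot;z)$ is convex and $G$-Lipschitz. The risk $F$ is finite and has a minimizer $\bw^*$ over $\W$ with $\|\bw_0-\bw^*\|\le D$.
\end{assumption}

\noindent{\bf SGD with Markov Sampling.} Let $\partial f(\bw;z)$ be any fixed measurable choice of subgradient. Given a stepsize $\eta>0$ and indices $i_1,i_2,\ldots\in[n]$ independent of $S$, the algorithm computes
\begin{equation}\label{eq:sgd}
\bw_t=\mathrm{Proj}_{\W}\big(\bw_{t-1}-\eta\,\partial f(\bw_{t-1};z_{i_t})\big),\qquad \bar\bw_T=\frac1T\sum_{t=1}^T\bw_t .
\end{equation}
Our target is the excess population risk $\E[F(\bar\bw_T)]-F(\bw^*)$. Here $\E$ is over the data and the indices, while $\E_S$ is over the data with the indices held fixed. We define
\[
a_t=\E_S[F(\bw_t)]-F(\bw^*),\qquad A_t=\{i_1,\dots,i_t\},\qquad \chi_t=\ind_{[i_t\notin A_{t-1}]},\qquad Q_T=\sum_{s,t=1}^T\ind_{[i_s=i_t]},
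\]
with $A_0=\emptyset$. Step $t$ is a \emph{first visit} if $\chi_t=1$. If index $k$ occurs $N_k$ times in the first $T$ steps, then $Q_T=\sum_kN_k^2\ge T$.

\medskip
\noindent{\bf Properties of the Markov Chain.}

\begin{assumption}\label{ass:chain}
The indices form a time-homogeneous irreducible Markov chain on $[n]$ whose stationary distribution is uniform, so that its transition matrix $P$ is doubly stochastic. The law of $i_1$ is arbitrary.
\end{assumption}

The \emph{relaxation time} is $\tau=1/(1-\lambda_2)\in[1/2,\infty)$, where $\lambda_2$ is the second largest eigenvalue of $(P+P^\top)/2$.

\begin{remark}\label{rem:tau}
Assumption~\ref{ass:chain} is Assumption 1 of \cite{wlyz} without aperiodicity. If $P$ is also symmetric and aperiodic, as required for \eqref{eq:old}, then $1/\Lambda\le\frac{1-\lambda_*}{1+\lambda_*}\le\min\{1,1-\lambda_2\}$. Hence $\Lambda\ge\max\{1,\tau\}$.
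\end{remark}

\section{Results for Markov Chain SGD}\label{sec:upper}

\subsection{Stability and Generalization of MC-SGD}

In this subsection the index sequence is fixed and arbitrary. The proofs are in Appendix~\ref{app:path}. We measure the effect of one example after averaging over all the others.

\begin{definition}[Influence]
The influence of example $k$ at time $t$ is $\mu_t(k)=\E_S\big\|\E_S[\bw_t\mid z_k]-\E_S[\bw_t]\big\|^2$.
\end{definition}

Let $\gamma_t=\E_S[F(\bw_{t-1})-f(\bw_{t-1};z_{i_t})]$ be the generalization error on the example read at step $t$.

\begin{theorem}[Stability bound]\label{thm:influence}
Under Assumption~\ref{ass:loss}, for every index sequence and every $T\ge1$,
\[
\sum_{k=1}^n\ \max_{0\le t\le T}\mu_t(k)\le\eta^2G^2T+2\eta\sum_{t=1}^T(\gamma_t)_+ .
\]
\end{theorem}

\begin{remark}
Argument stability \cite{bassily,wlyz} gives $\mu_t(k)=\O(\eta^2G^2(T+N_k^2))$, and summing over $k$ produces the term $n\eta^2G^2T$. Theorem~\ref{thm:influence} saves the factor $n$. For a single time $t$, the inequality $\sum_k\mu_t(k)\le\E_S\|\bw_t-\E_S\bw_t\|^2$ is H\'ajek's projection inequality \cite{hajek}. The new point is that the maximum is inside the sum. We need this because different examples are read again at different times.
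\end{remark}

Next we center the loss. By Lemma~\ref{lem:subgradient}, there is a measurable choice $g^*(z)$ of subgradients of $f(\cdot;z)$ at $\bw^*$ such that $\langle\E_z[g^*(z)],\bw-\bw^*\rangle\ge0$ on $\W$. Put $\xi(z)=g^*(z)-\E_z[g^*(z)]$ and
\[
B(\bw;z)=f(\bw;z)-f(\bw^*;z)-\langle\xi(z),\bw-\bw^*\rangle,\qquad b_t=\E_S[B(\bw_{t-1};z_{i_t})].
\]
By convexity, $B\ge0$ on $\W$. Moreover $\E_z[B(\bw;z)]=F(\bw)-F(\bw^*)$. Thus $b_t\ge0$ at every step, and $b_t=a_{t-1}$ at a first visit.

\begin{theorem}[Bound on the centered loss]\label{thm:centered}
Under Assumption~\ref{ass:loss}, for every index sequence, $T\ge1$ and $\epsilon\in(0,1]$,
\[
\sum_{t=1}^Tb_t\le\epsilon\sum_{t=0}^{T-1}a_t+\frac{D^2}{2\eta}+\frac{3\eta G^2Q_T}{\epsilon}.
\]
\end{theorem}

The first term on the right can be absorbed when first visits are frequent. For a target rate $\rho\in(0,1]$, define the \emph{shortfall} of first visits by
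\[
q_t=\max_{0\le\ell\le t}\Big(\rho\ell-\sum_{r=t-\ell+1}^t\chi_r\Big).
\]

\begin{theorem}[Risk bound for an arbitrary order]\label{thm:order}
Under Assumption~\ref{ass:loss}, for every index sequence, $T\ge1$ and $\rho\in(0,1]$,
\[
\sum_{t=0}^{T-1}a_t\le\frac{D^2}{\rho\eta}+\frac{12\eta G^2Q_T}{\rho^2}+\frac2\rho\Big((GD+\eta G^2T)\,q_T+\eta G^2\sum_{t=1}^{T-1}q_t\Big).
\]
\end{theorem}

\begin{remark}
Let $m$ be a constant. Suppose that any $m$ consecutive steps contain a first visit and that no example is read more than $m$ times. With $\rho=1/m$ we have $q_t\le1$ and $Q_T\le mT$. The stepsize $\eta=D/(G\sqrt T)$ then gives average excess risk $\O(GD/\sqrt T)$, whatever the delays between repeated readings. For this stepsize the usual non-smooth stability bound is of constant order.
\end{remark}

\subsection{Excess Population Risk of MC-SGD}

We now state the two main results. They are proved in Appendices~\ref{app:gap} and~\ref{app:kernel}.

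\begin{theorem}[Excess population risk for general chains]\label{thm:gap}
There is a universal constant $C$ such that, under Assumptions~\ref{ass:loss} and~\ref{ass:chain}, for all $T\ge1$ and $\eta>0$,
\[
\E[F(\bar\bw_T)]-F(\bw^*)\le Ce^{CT/n}\Big(\frac{D^2}{\eta T}+\eta G^2\tau\Big).
\]
In particular, $T\asymp n$ and $\eta=D/(G\sqrt{\tau T})$ give $\E[F(\bar\bw_T)]-F(\bw^*)=\O\big(GD\sqrt{\tau/n}\big)$.
\end{theorem}

\begin{remark}
By Remark~\ref{rem:tau}, Theorem~\ref{thm:gap} replaces $\Lambda$ in \eqref{eq:old} by at most $\sqrt\Lambda$. For smooth losses it also removes $\sqrt{\log n}$, and for non-smooth losses it reduces the gradient complexity from $n^2$ to $n$. This comparison is with the bounds as stated in \cite{wlyz}. When $n^2$ steps are available, the chain-dependent term in their proof is smaller than \eqref{eq:old} suggests (see also \cite{decentralized}). With order $n$ steps, Theorem~\ref{thm:lowgap} shows that the factor $\sqrt\tau$ is needed.
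\end{remark}

\begin{remark}
The prefactor has to be exponential in the number of passes $T/n$. For i.i.d.\ sampling we have $\tau=1$, and with $T\asymp n\log n$ and $\eta=1/\sqrt T$ the excess risk can be of constant order \cite[Theorem 3.2]{vansover}.
\end{remark}

Theorem~\ref{thm:order} only asks the chain to keep finding new examples, and a chain can do so long before it mixes. The following condition guarantees this.

\begin{assumption}\label{ass:kernel}
There are $\kappa\ge1$ and $\alpha>1$ such that $P^k(x,y)\le\kappa(n^{-1}+k^{-\alpha})$ for all $x,y\in[n]$ and $k\ge1$.
\end{assumption}

\begin{theorem}[Excess population risk without fast mixing]\label{thm:kernel}
Suppose Assumptions~\ref{ass:loss}, \ref{ass:chain} and~\ref{ass:kernel} hold, and let $\nu>0$. There is a constant $C$, depending only on $(\kappa,\alpha,\nu)$, such that for all $1\le T\le\nu n$ and $\eta>0$,
\[
\E[F(\bar\bw_T)]-F(\bw^*)\le C\Big(\frac{D^2}{\eta T}+\eta G^2\Big).
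\]
In particular, $T\asymp n$ and $\eta=D/(G\sqrt T)$ give $\E[F(\bar\bw_T)]-F(\bw^*)=\O(GD/\sqrt n)$.
\end{theorem}

\begin{remark}
Consider the lazy simple random walk on the torus $\mathbb Z_N^r$, with $n=N^r$ and fixed $r\ge3$. Its eigenvalues are $\frac12+\frac1{2r}\sum_{l=1}^r\cos(2\pi j_l/N)\in[0,e^{-4\|j\|^2/(rN^2)}]$, where $-N/2<j_l\le N/2$. Fourier inversion gives
\[
P^k(x,y)\le\Big(\frac1N\sum_{j\in\mathbb Z}e^{-4kj^2/(rN^2)}\Big)^r\le\Big(\frac1N+\sqrt{\frac rk}\Big)^r ,
\]
so Assumption~\ref{ass:kernel} holds with $\alpha=r/2$. Here $\Lambda\asymp\tau\asymp n^{2/r}$. For $r=3$ the bounds in \eqref{eq:old} are at least of order $n^{1/6}$, whereas Theorem~\ref{thm:kernel} gives $n^{-1/2}$.
\end{remark}

\section{Lower Bounds for Markov Chain SGD}\label{sec:lower}

The proofs for this section are in Appendix~\ref{app:lower}. The first bound is a standard two-point argument, in the spirit of \cite{duchi}. We include it to show that Theorem~\ref{thm:gap} is optimal up to a constant whenever $1\le\tau\le T=\O(n)$.

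\begin{theorem}[Optimality in the relaxation time]\label{thm:lowgap}
For every $n\ge2$ and $\tau\ge1$ there is a symmetric chain satisfying Assumption~\ref{ass:chain}, with relaxation time $\tau$, for which the following holds. For every $T$ and every possibly randomized estimator $\hat\bw$ based on $(i_t,z_{i_t})_{t\le T}$, some problem satisfying Assumption~\ref{ass:loss} has
\[
\E[F(\hat\bw)]-F(\bw^*)\ge\frac{GD}{16}\min\big\{1,\sqrt{\tau/T}\big\}.
\]
\end{theorem}

\begin{theorem}[Failure at $\alpha=1$]\label{thm:lowkernel}
Let $\epsilon\in(0,1/4)$. For all large $n$ there is a symmetric aperiodic chain satisfying Assumption~\ref{ass:chain} and
\begin{equation}\label{eq:critical}
P^k(x,y)\le\frac1n+\frac8{\epsilon k}\quad(k\ge1),\qquad\sum_{k=0}^nP^k(x,y)\le2+\frac8\epsilon\qquad\text{for all }x,y,
\end{equation}
for which the following holds. For every $\eta>0$ there are a problem satisfying Assumption~\ref{ass:loss} with $G=D=1$ and a choice of subgradients such that
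\[
\E[F(\bar\bw_n)]-F(\bw^*)\ge\tfrac1{20}\,n^{-1/4-\epsilon}.
\]
\end{theorem}

\begin{remark}
Smooth losses behave differently on the same chain. If $f$ is $L$-smooth and $\eta\le2/L$, then replacing $z_k$ moves each iterate by at most $2\eta GN_k$ \cite[proof of Theorem 1(a)]{wlyz}. Hence $\sum_{t\le T}\gamma_t\le2\eta G^2Q_T$, and the regret bound \eqref{eq:regret} gives $\sum_{t<T}a_t\le D^2/(2\eta)+3\eta G^2Q_T$. By \eqref{eq:critical}, $\E[Q_{n+1}]=\O(n/\epsilon)$. For fixed $L$ and $\epsilon$, the excess risk of $\bar\bw_n$ with $\eta\asymp n^{-1/2}$ is therefore $\O(1/\sqrt n)$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

With a linear number of iterations, MC-SGD has excess risk $\O(\sqrt{\tau/n})$ on all convex Lipschitz losses, and $\O(1/\sqrt n)$ when the transition probabilities decay with an exponent larger than one. Neither the power of $\tau$ nor the threshold for the exponent can be improved. A modified algorithm could record the visited states and skip repeated examples, which reduces to the one-pass analysis. Our results show that the plain recursion \eqref{eq:sgd} achieves the above rates without this.

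Our bounds hold in expectation and concern minimization. We have not obtained high-probability versions, or a linear-time analogue of the non-smooth minimax bounds in \cite{wlyz}. The exact non-smooth rate on the two-dimensional torus, where $\alpha=1$, is also left open.

\appendix
\numberwithin{equation}{section}

\bigskip
\begin{center}\Large\bf Appendix\end{center}

\section{Technical Lemmas}

Each step of \eqref{eq:sgd} has length at most $\eta G$, and $F$ is convex and $G$-Lipschitz. Therefore
\begin{equation}\label{eq:basic}
0\le a_t\le GD+\eta G^2t,\qquad|a_t-a_{t-1}|\le\eta G^2,\qquad\E_S[F(\bar\bw_T)]-F(\bw^*)\le\frac1T\sum_{t=1}^Ta_t .
\end{equation}
Summing $\|\bw_t-\bw^*\|^2\le\|\bw_{t-1}-\bw^*\|^2-2\eta\big(f(\bw_{t-1};z_{i_t})-f(\bw^*;z_{i_t})\big)+\eta^2G^2$ gives the usual regret bound
\begin{equation}\label{eq:regret}
\sum_{t=1}^T\big(f(\bw_{t-1};z_{i_t})-f(\bw^*;z_{i_t})\big)\le\frac{D^2}{2\eta}+\frac{\eta G^2T}2 .
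\end{equation}
In the proofs we continue the chain and the recursion beyond time $T$ when convenient.

\begin{lemma}[\cite{rockafellar}]\label{lem:subgradient}
Under Assumption~\ref{ass:loss}, every subgradient of $F$ at a point $\bw$ equals $\E_z[g(z)]$ for some measurable $g$ such that $g(z)$ is a subgradient of $f(\cdot;z)$ at $\bw$.
\end{lemma}

Applying the lemma to the subgradient in the first-order optimality condition at $\bw^*$ yields the function $g^*$ of Section~\ref{sec:upper}. Since $\|g^*\|\le G$, we have $\E_z\|\xi(z)\|^2\le G^2$, and $B(\cdot;z)$ is $3G$-Lipschitz. At a first visit $t$, the example $z_{i_t}$ is independent of $\bw_{t-1}$. Consequently,
\begin{equation}\label{eq:revisit}
b_r\ge a_{t-1}-3\eta G^2(r-t)\qquad\text{whenever }\chi_t=1,\ r\ge t\text{ and }i_r=i_t .
\end{equation}

The next two lemmas use Assumption~\ref{ass:chain}. Let $\F_t=\sigma(i_1,\dots,i_t)$, and note that $a_t$ is $\F_t$-measurable. We identify functions on $[n]$ with vectors, write $\be_x$ for the standard basis vectors, and put $\Pi=\frac1n\one\one^\top$.

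\begin{lemma}\label{lem:decouple}
If $\Phi_t\in\R^n$ is $\F_t$-measurable for each $t$ and $\Phi_0=0$, then
\[
\sum_{t=1}^T\E[\Phi_t(i_t)]=\sum_{s=1}^T\E\Big[\be_{i_s}^\top\Big(\sum_{k=0}^{T-s}P^k\Big)(\Phi_s-\Phi_{s-1})\Big].
\]
\end{lemma}

\begin{proof}
Write $\Phi_t=\sum_{s\le t}(\Phi_s-\Phi_{s-1})$ and use $\E[(\Phi_s-\Phi_{s-1})(i_t)\mid\F_s]=\be_{i_s}^\top P^{t-s}(\Phi_s-\Phi_{s-1})$.
\end{proof}

Since $P$ is doubly stochastic, $\|P\|\le1$ and $P$ preserves $\one^\perp$. By the definition of $\tau$,
\begin{equation}\label{eq:poincare}
\|v\|^2\le\tau\langle v,(\bI-P)v\rangle\qquad\text{for all }v\perp\one .
\end{equation}
Thus $\bI-P$ is invertible on $\one^\perp$. Let $Z$ be its inverse there, extended by $Z\one=0$. This is the fundamental matrix of the chain. It commutes with $P$, satisfies $Z(\bI-P)=\bI-\Pi$ and $\|Z\|\le\tau$, and
\begin{equation}\label{eq:green}
\sum_{k=0}^{m-1}P^k=m\Pi+Z(\bI-P^m)\qquad(m\ge1).
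\end{equation}
Put $\zeta(x)=Z(x,x)$ and $K=\lceil4\tau\rceil\le6\tau$.

\begin{lemma}\label{lem:Z}
For all $x\in[n]$ and $T\ge1$:
\begin{itemize}
\item[(a)] $\max\{\|Z\be_x\|^2,\|Z^\top\be_x\|^2\}\le\tau\zeta(x)$ and $1/4\le\zeta(x)\le\tau$;
\item[(b)] $\zeta(x)\le2\sum_{k=0}^{K-1}P^k(x,x)$;
\item[(c)] $\E[Q_T]\le2T(T/n+2\tau)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The vector $v=Z\be_x$ is orthogonal to $\one$ and satisfies $(\bI-P)v=\be_x-\one/n$. Hence $\langle v,(\bI-P)v\rangle=\zeta(x)$, and \eqref{eq:poincare} gives $\|v\|^2\le\tau\zeta(x)$. The same argument for $P^\top$ bounds $\|Z^\top\be_x\|^2$. Since $\|Pv\|\le\|v\|$,
\[
\tfrac12\le1-\tfrac1n=\|(\bI-P)v\|^2\le2\langle v,(\bI-P)v\rangle=2\zeta(x).
\]
Finally, $\zeta(x)\le\|Z\|\le\tau$.

(b) For each $m\in[K]$, \eqref{eq:green} gives $\sum_{k<K}P^k(x,x)\ge\sum_{k<m}P^k(x,x)\ge\zeta(x)-(ZP^m)(x,x)$. Also $\sum_{m=1}^KZP^m=ZP(\bI-P^K)Z$. By (a), the $(x,x)$ entry of this matrix is at most $2\|Z^\top\be_x\|\|Z\be_x\|\le2\tau\zeta(x)$. Averaging over $m$ gives $\sum_{k<K}P^k(x,x)\ge(1-2\tau/K)\zeta(x)\ge\zeta(x)/2$.

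(c) We have $\E[Q_T]\le2T\max_x\sum_{k<T}P^k(x,x)$. Now apply \eqref{eq:green}.
\end{proof}

\section{Proofs for Markov Chain SGD}

\subsection{Proofs of Theorems~\ref{thm:influence}--\ref{thm:order}}\label{app:path}

\begin{proof}[Proof of Theorem~\ref{thm:influence}]
For $J\subseteq[n]$, write $z_J=(z_k)_{k\in J}$ and
\[
v_t(J)=\E_S\big\|\bw_t-\E_S[\bw_t\mid z_J]\big\|^2 .
\]
We bound the change of $v_t(J)$ in each of its two arguments, and then vary both together.

\smallskip\noindent\textbf{Step 1: advancing time.} We claim that, for every $J$,
\begin{equation}\label{eq:time}
v_t(J)\le v_{t-1}(J)+\eta^2G^2+2\eta(\gamma_t)_+ .
\end{equation}
Let $S'=(z'_1,\dots,z'_n)$ agree with $S$ on $J$ and consist of new independent examples outside $J$. Given $z_J$, the sets $S$ and $S'$ are independent and identically distributed. So for any square-integrable vector $X(S)$,
\[
\tfrac12\E_{S,S'}\|X(S)-X(S')\|^2=\E_S\|X-\E_S[X\mid z_J]\|^2\le\E_S\|X\|^2 .
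\]
Let $\bw'_t$ be the iterates on $S'$, and put $g=\partial f(\bw_{t-1};z_{i_t})$ and $g'=\partial f(\bw'_{t-1};z'_{i_t})$. Then $v_t(J)=\frac12\E_{S,S'}\|\bw_t-\bw'_t\|^2$ and $\frac12\E_{S,S'}\|g-g'\|^2\le G^2$. Using in turn the nonexpansiveness of the projection, the symmetry between $S$ and $S'$, and convexity, we get
\begin{align*}
v_t(J)-v_{t-1}(J)-\eta^2G^2&\le-\eta\,\E_{S,S'}\langle g-g',\bw_{t-1}-\bw'_{t-1}\rangle\\
&=2\eta\,\E_{S,S'}\langle g,\bw'_{t-1}-\bw_{t-1}\rangle
\le2\eta\,\E_{S,S'}\big[f(\bw'_{t-1};z_{i_t})-f(\bw_{t-1};z_{i_t})\big].
\end{align*}
If $i_t\in J$, then $z_{i_t}=z'_{i_t}$ and the last expectation is zero. If $i_t\notin J$, then $z_{i_t}$ is independent of $S'$ and the last expectation is $\gamma_t$. This proves \eqref{eq:time}.

\smallskip\noindent\textbf{Step 2: revealing an example.} Let $k\notin J$ and $X=\E_S[\bw_t\mid z_{J\cup\{k\}}]-\E_S[\bw_t\mid z_J]$. The examples are independent, so $\E_S[X\mid z_k]=\E_S[\bw_t\mid z_k]-\E_S[\bw_t]$. By orthogonality and Jensen's inequality,
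\begin{equation}\label{eq:reveal}
v_t(J)-v_t(J\cup\{k\})=\E_S\|X\|^2\ge\mu_t(k).
\end{equation}

\smallskip\noindent\textbf{Step 3: revealing each example when its influence is largest.} Since $\mu_0(k)=0$, we can choose $t_k\in[T]$ that maximizes $\mu_t(k)$ over $0\le t\le T$. These times do not depend on the realization of $S$. Put $J_t=\{k:t_k\le t\}$. Apply \eqref{eq:reveal} to the elements of $J_t\setminus J_{t-1}$ one by one, and then \eqref{eq:time} with $J=J_{t-1}$. This gives
\[
v_t(J_t)+\sum_{k:\,t_k=t}\mu_t(k)\le v_t(J_{t-1})\le v_{t-1}(J_{t-1})+\eta^2G^2+2\eta(\gamma_t)_+ .
\]
Sum over $t\in[T]$, and use $v_0(J_0)=0$ and $v_T(J_T)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:centered}]
Put $y_t=-\E_S\langle\xi(z_{i_t}),\bw_{t-1}-\bw^*\rangle$, and let $\Sigma_y=\sum_{t=1}^T|y_t|$ and $\Sigma_a=\sum_{t=0}^{T-1}a_t$. By the definition of $B$,
\[
\E_S[f(\bw_{t-1};z_{i_t})-f(\bw^*;z_{i_t})]=b_t-y_t .
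\]
Together with \eqref{eq:regret} and $b_t\ge0$, this gives
\begin{equation}\label{eq:two}
\sum_{t=1}^Tb_t\le\frac{D^2}{2\eta}+\frac{\eta G^2T}2+\Sigma_y,\qquad\gamma_t=a_{t-1}-b_t+y_t\le a_{t-1}+|y_t| .
\end{equation}
The vector $\xi(z_{i_t})$ has mean zero and depends only on $z_{i_t}$. Hence
\[
|y_t|=\Big|\E_S\big\langle\xi(z_{i_t}),\,\E_S[\bw_{t-1}\mid z_{i_t}]-\E_S[\bw_{t-1}]\big\rangle\Big|\le G\sqrt{\mu_{t-1}(i_t)} .
\]
Group the steps by their index. The Cauchy--Schwarz inequality, Theorem~\ref{thm:influence} and \eqref{eq:two} give
\begin{align*}
\Sigma_y\le G\sum_{k=1}^nN_k\max_{0\le t\le T}\sqrt{\mu_t(k)}
&\le\sqrt{2\eta G^2Q_T}\,\sqrt{\eta G^2T/2+\Sigma_a+\Sigma_y}\\
&\le\frac{\eta G^2Q_T}\epsilon+\frac\epsilon2\Big(\frac{\eta G^2T}2+\Sigma_a+\Sigma_y\Big).
\end{align*}
As $\epsilon\le1$, it follows that $\Sigma_y\le\epsilon\Sigma_a+2\eta G^2Q_T/\epsilon+\eta G^2T/2$. Substitute this into \eqref{eq:two} and use $T\le Q_T/\epsilon$.
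\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
The shortfall satisfies $q_0=0$ and $q_t=(q_{t-1}+\rho-\chi_t)_+$, so $\rho-\chi_t\le q_t-q_{t-1}$. Multiply by $a_{t-1}\ge0$, sum by parts and use \eqref{eq:basic}:
\[
\sum_{t=1}^Ta_{t-1}(\rho-\chi_t)\le a_{T-1}q_T+\sum_{t=1}^{T-1}(a_{t-1}-a_t)q_t\le(GD+\eta G^2T)q_T+\eta G^2\sum_{t=1}^{T-1}q_t .
\]
Since $\chi_ta_{t-1}\le b_t$, Theorem~\ref{thm:centered} with $\epsilon=\rho/2$ gives
\[
\sum_{t=1}^T\chi_ta_{t-1}\le\frac\rho2\sum_{t=0}^{T-1}a_t+\frac{D^2}{2\eta}+\frac{6\eta G^2Q_T}\rho .
\]
Add the two inequalities and rearrange.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

In this subsection $C$ is a universal constant that may change from line to line. Let $u_t=1-|A_t|/n$ be the fraction of unread examples. The next lemma says that first visits, weighted by $\zeta$, occur at rate $u_t$. Its proof applies the Poisson equation, a standard tool in stochastic approximation \cite{bmp}, to the indicator of the growing set $A_t$.

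\begin{lemma}\label{lem:rate}
Let $T\ge K$. There is a deterministic integer $T_1$ with $T\le T_1<2T$ and the following property. If $M$ is a constant and $\varphi_1,\dots,\varphi_{T_1}$ is an $(\F_t)$-adapted sequence with $|\varphi_t|\le M$ and $|\varphi_t-\varphi_{t-1}|\le M/T$, then
\[
\Big|\E\sum_{t=1}^{T_1}\varphi_t\big(u_t-\chi_{t+1}\zeta(i_{t+1})\big)\Big|\le29M\tau .
\]
\end{lemma}

\begin{proof}
Let $h_t=Z\one_{A_t}$ and $Y_t=h_t(i_t)$. Then $h_0=0$ and $h_t-h_{t-1}=\chi_tZ\be_{i_t}$. For $t\ge1$ we have $i_t\in A_t$, so $((\bI-P)h_t)(i_t)=u_t$. Since $Y_{t+1}=h_t(i_{t+1})+\chi_{t+1}\zeta(i_{t+1})$, it follows that
\begin{equation}\label{eq:mart}
\E[Y_t-Y_{t+1}\mid\F_t]=\E[u_t-\chi_{t+1}\zeta(i_{t+1})\mid\F_t].
\end{equation}

We next bound $Y_t$ on average. By Lemma~\ref{lem:Z}(b) and the Markov property,
\[
\E\sum_{s=1}^{2T}\chi_s\zeta(i_s)\le2\,\E\sum_{s=1}^{2T}\sum_{k=0}^{K-1}\chi_s\ind_{[i_{s+k}=i_s]}\le2(2T+K)\le6T .
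\]
The second inequality holds because each time $r=s+k$ contributes at most once, namely when $s$ is the first visit to $i_r$. Now apply Lemma~\ref{lem:decouple} with horizon $2T$ to the entrywise absolute value $\Phi_t=|h_t|$, and insert \eqref{eq:green}. The terms containing $\Pi$ add up to
\[
\sum_{t=1}^{2T}\frac1n\E[\one^\top\Phi_t]\le\sum_{t=1}^{2T}\frac{\E\|h_t\|}{\sqrt n}\le2T\tau .
\]
For the other terms, $\|\Phi_s-\Phi_{s-1}\|\le\chi_s\|Z\be_{i_s}\|$. So by Lemma~\ref{lem:Z}(a), for every $m$,
\[
\big|\be_{i_s}^\top Z(\bI-P^m)(\Phi_s-\Phi_{s-1})\big|\le2\chi_s\|Z^\top\be_{i_s}\|\|Z\be_{i_s}\|\le2\tau\chi_s\zeta(i_s).
\]
Altogether $\sum_{t=1}^{2T}\E|Y_t|\le14T\tau$. Choose $T_1\in\{T,\dots,2T-1\}$ with $\E|Y_{T_1+1}|\le14\tau$.

By \eqref{eq:mart} and summation by parts, the expectation in the lemma equals
\[
\E\Big[\varphi_1Y_1-\varphi_{T_1}Y_{T_1+1}+\sum_{t=2}^{T_1}(\varphi_t-\varphi_{t-1})Y_t\Big].
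\]
Since $|Y_1|=\zeta(i_1)\le\tau$, its absolute value is at most $M\tau+14M\tau+14M\tau$.
\end{proof}

\begin{lemma}\label{lem:unread}
Let $n\ge8$ and $T\ge K$, let $T_1$ be as in Lemma~\ref{lem:rate}, and put $\delta=\frac12e^{-16T/n}$. Then
\[
\Pr(u_{T_1}<\delta)\le\frac{C(1+T/n)\tau}{n\delta^2}.
\]
\end{lemma}

\begin{proof}
Let $\delta_t=(1-4/n)^t\ge e^{-8t/n}$ and $\varphi_t=(\delta_t-u_t)_+$. Then $\varphi_1=0$. From time $t$ to $t+1$, the difference $\delta_t-u_t$ changes by $(\chi_{t+1}-4\delta_t)/n$, which is at most $4/n$ in absolute value. So Lemma~\ref{lem:rate} applies with $M=1+4T/n$. Using $(x+h)_+^2\le x_+^2+2x_+h+h^2$, $\zeta\ge1/4$ and $\varphi_t\delta_t\ge\varphi_tu_t$, we get
\[
\varphi_{t+1}^2-\varphi_t^2\le\frac8n\varphi_t\big(\chi_{t+1}\zeta(i_{t+1})-u_t\big)+\frac{16}{n^2}.
\]
Sum over $t\le T_1$. Lemma~\ref{lem:rate} and $\tau\ge1/2$ give $\E[\varphi_{T_1+1}^2]\le C(1+T/n)\tau/n$. If $u_{T_1}<\delta$, then $\varphi_{T_1+1}>\delta$, because $\delta_{T_1+1}\ge2\delta$. Markov's inequality finishes the proof.
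\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Put $\Delta=D^2/\eta+\eta G^2\tau T$. By \eqref{eq:basic}, it suffices to show that $\E\sum_{t=1}^Ta_t\le Ce^{CT/n}\Delta$. Again by \eqref{eq:basic},
\[
\sum_{t=1}^Ta_t\le GDT+\eta G^2T^2\le\frac{D^2}{2\eta}+\frac32\eta G^2T^2 .
\]
This settles the case $T<K$, where $T<4\tau$, and the case $n<8$, where $T\le16\tau e^{T/n}$.

Assume now that $T\ge K$ and $n\ge8$. Take $T_1$ and $\delta$ from the two lemmas, and put
\[
T_2=T_1+K\le3T,\qquad M=GD+3\eta G^2T,\qquad\Sigma=\E\sum_{t=1}^{T_1}a_t .
\]
For $t\le T_2$ we have $a_t\le M$ and $|a_t-a_{t-1}|\le M/T$. Since $\tau\le T$, we also have $M\tau\le4\Delta$.

Apply Lemma~\ref{lem:rate} with $\varphi_t=a_t$, followed by Lemma~\ref{lem:Z}(b) and the Markov property at time $t+1$:
\[
\E\sum_{t=1}^{T_1}a_tu_t\le\E\sum_{t=1}^{T_1}a_t\chi_{t+1}\zeta(i_{t+1})+C\Delta\le2\,\E\sum_{t=1}^{T_1}\sum_{k=0}^{K-1}a_t\chi_{t+1}\ind_{[i_{t+1+k}=i_{t+1}]}+C\Delta .
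\]
By \eqref{eq:revisit}, a nonzero term of the double sum is at most $b_r+3\eta G^2K$, where $r=t+1+k\le T_2$. Each $r$ occurs in at most one nonzero term, and $b_r\ge0$. Hence the right side is at most $2\E\sum_{r=1}^{T_2}b_r+C\Delta$. Now apply Theorem~\ref{thm:centered} with horizon $T_2$ and $\epsilon=\delta/4$, and then Lemma~\ref{lem:Z}(c):
\[
\E\sum_{t=1}^{T_1}a_tu_t\le\frac\delta2(\Sigma+KM)+\frac{24\eta G^2\E[Q_{T_2}]}\delta+C\Delta\le\frac\delta2\Sigma+\frac{C(1+T/n)\Delta}\delta .
\]
On the other hand, $u_t$ is nonincreasing, so Lemma~\ref{lem:unread} gives
\[
\E\sum_{t=1}^{T_1}a_tu_t\ge\delta\big(\Sigma-2TM\Pr(u_{T_1}<\delta)\big)\ge\delta\Sigma-\frac{C(1+T/n)^2\Delta}\delta .
\]
The last two displays imply $\Sigma\le C(1+T/n)^2\delta^{-2}\Delta\le Ce^{34T/n}\Delta$. Since $T_1\ge T$ and $a_t\ge0$, the theorem follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kernel}}\label{app:kernel}

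In this subsection the constants $C,c>0$ depend only on $(\kappa,\alpha,\nu)$.

\begin{lemma}\label{lem:shortfall}
Suppose Assumptions~\ref{ass:chain} and~\ref{ass:kernel} hold. There is $\rho\in(0,1]$, depending only on $(\kappa,\alpha,\nu)$, such that $\E[Q_T]\le CT$ and $\sum_{t=1}^T\E[q_t]\le CT$ for all $T\le\nu n$.
\end{lemma}

\begin{proof}
Put $\beta=1-1/\alpha$ and $\Gamma=1+\kappa\nu+\kappa\sum_{k\ge1}k^{-\alpha}$. Every entry of $\sum_{k=0}^TP^k$ is at most $\Gamma$. Hence, for $m\le T$ and $t\ge0$,
\begin{equation}\label{eq:pairs}
\E\Big[\sum_{r,s=t+1}^{t+m}\ind_{[i_r=i_s]}\ \Big|\ \F_t\Big]\le2\Gamma m .
\end{equation}
In particular $\E[Q_T]\le2\Gamma T$. If $n<8e\kappa$, then $q_t\le T\le C$ for any $\rho\le1$. So assume $n\ge8e\kappa$.

\smallskip\noindent\textbf{Step 1: a fixed set is rarely exhausted.} Let $X_0,X_1,\dots$ be the chain started at any state. We show that there is $\theta\in(0,1)$, depending only on $(\kappa,\nu)$, such that for every nonempty $U\subseteq[n]$,
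\begin{equation}\label{eq:exhaust}
\Pr\big(|U\setminus\{X_0,\dots,X_T\}|<\theta|U|\big)\le Ce^{-c|U|^\beta}.
\end{equation}
Let $u=|U|$ and $H=\lfloor n/(8e\kappa)\rfloor\ge n/(16e\kappa)$, and let $Y$ be the number of $s\in[H]$ with $X_s\in U$. From any state, the probability of being in $U$ after $k$ steps is at most
\[
\psi_k=\kappa u/n+\min\{1,\kappa uk^{-\alpha}\}.
\]
Put $\sigma=\sum_{k\ge1}\min\{1,\kappa uk^{-\alpha}\}$, so that $1\le\sigma\le Cu^{1/\alpha}$, and let $j=\lfloor u/(8e\sigma)\rfloor$. If $j\ge1$, the Markov property gives
\[
\E\binom Yj\le\sum_{\substack{k_1,\dots,k_j\ge1\\k_1+\dots+k_j\le H}}\ \prod_{l=1}^j\psi_{k_l}
\le e^j\Big(\sum_{k\ge1}e^{-jk/H}\psi_k\Big)^j
\le e^j\Big(\frac{\kappa uH}{nj}+\sigma\Big)^j\le\Big(\frac u{4j}\Big)^j .
\]
When $Y\ge u/2$ we have $\binom Yj\ge(u/(2j))^j$. Therefore
\[
\Pr(Y\ge u/2)\le2^{-j}\le2e^{-cu^\beta},
\]
and this also holds if $j=0$.

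The times $1,\dots,T$ are covered by $j_0=\lceil16e\kappa\nu\rceil$ consecutive blocks of length $H$. Put $\theta=2^{-j_0-1}$. If $u\ge2$, then $|U\setminus\{X_0\}|\ge u/2$. At the start of each block, apply the last display to the unvisited part of $U$. Outside an event of probability at most $2j_0e^{-c(\theta u)^\beta}$, each block leaves at least half of that part unvisited, so at least $\theta u$ states remain. This proves \eqref{eq:exhaust} for $u\ge2$. The case $u=1$ follows by enlarging $C$.

\smallskip\noindent\textbf{Step 2: the chain rarely stays within its own past.} Fix $m\le T$. For $t\ge0$ let $R_t=\{i_{t+1},\dots,i_{t+m}\}$. The window of steps $t+1,\dots,t+m$ contains exactly $|R_t\setminus A_t|$ first visits. Call window $t$ \emph{wide} if $|R_t|\ge m/(4\Gamma)$. Call it \emph{stale} if it is wide and $|R_t\setminus A_t|<\theta|R_t|$. By the Cauchy--Schwarz inequality, the sum in \eqref{eq:pairs} is at least $m^2/|R_t|$. So, given $\F_t$, window $t$ is wide with probability at least $1/2$. We claim that
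\begin{equation}\label{eq:stale}
\sum_{t=0}^T\Pr(\text{window $t$ is stale})\le CTme^{-cm^\beta}.
\end{equation}

The set $R_t$ depends on the past, so \eqref{eq:exhaust} cannot be applied to it directly. Let $R^x=\{X_1,\dots,X_m\}$ for an independent copy of the chain with $X_0=x$. For a fixed set $A\subseteq[n]$, define
\[
\Psi_A(x)=\Pr\big(|R^x|\ge m/(4\Gamma)\ \text{ and }\ |R^x\setminus A|<\theta|R^x|\big).
\]
Then $\Psi_\emptyset=0$ and $\Psi_A$ is nondecreasing in $A$. Window $0$ is never stale, and window $t\ge1$ is stale with probability $\E[\Psi_{A_t}(i_t)]$. Apply Lemma~\ref{lem:decouple} with $\Phi_t=\Psi_{A_t}$. The increments are nonnegative and the matrix entries are at most $\Gamma$. After telescoping,
\[
\sum_{t=0}^T\Pr(\text{window $t$ is stale})\le\Gamma\sum_{x=1}^n\E[\Psi_{A_T}(x)].
\]
Condition on $R^x$. The event $|R^x\setminus A_T|<\theta|R^x|$ requires the chain $(i_t)$ to hit $R^x$ by time $T$. The strong Markov property at the first such time and \eqref{eq:exhaust} give
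\[
\E[\Psi_{A_T}(x)]\le Ce^{-cm^\beta}\Pr(R^x\cap A_T\ne\emptyset).
\]
Finally, since $P$ is doubly stochastic,
\[
\sum_{x=1}^n\Pr(R^x\cap A_T\ne\emptyset)\le\sum_{k=1}^m\E\sum_{y\in A_T}\sum_{x=1}^nP^k(x,y)=m\,\E|A_T|\le mT .
\]
This proves \eqref{eq:stale}.

\smallskip\noindent\textbf{Step 3: bounding the shortfall.} Let $\rho=\theta/(64\Gamma)$. For $1\le\ell\le t\le T$, let $E_{t,\ell}$ be the event that steps $t-\ell+1,\dots,t$ contain fewer than $\rho\ell$ first visits. Then $q_t\le\sum_{\ell=1}^t\ell\,\ind_{E_{t,\ell}}$.

Put $m=m_\ell=\lfloor\sqrt\ell\rfloor$. These steps contain the $m$ disjoint windows $t-m^2,\,t-m^2+m,\dots,t-m$, each of length $m$. The number of wide windows among them stochastically dominates a binomial variable with parameters $m$ and $1/2$. By Hoeffding's inequality it is below $m/4$ with probability at most $e^{-m/8}$. If at least $m/4$ windows are wide and none is stale, then the number of first visits is at least $\theta m^2/(16\Gamma)\ge\rho\ell$, and $E_{t,\ell}$ fails. By \eqref{eq:stale} and a union bound,
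\[
\sum_{t=1}^T\E[q_t]\le\sum_{\ell=1}^T\ell\sum_{t=\ell}^T\Pr(E_{t,\ell})\le T\sum_{\ell\ge1}\ell\Big(e^{-m_\ell/8}+Cm_\ell^2e^{-cm_\ell^\beta}\Big)\le CT .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
Apply Lemma~\ref{lem:shortfall} with $2T$ and $2\nu$ in place of $T$ and $\nu$. There is a deterministic $T_1\in\{T+1,\dots,2T\}$ with $\E[q_{T_1}]\le C$. Use Theorem~\ref{thm:order} with horizon $T_1$ and take the expectation over the chain:
\[
\E\sum_{t=1}^Ta_t\le\E\sum_{t=0}^{T_1-1}a_t\le C\Big(\frac{D^2}\eta+\eta G^2T+GD\Big).
\]
Since $GD\le D^2/\eta+\eta G^2$, the theorem follows from \eqref{eq:basic}.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

All problems below have $\W=\R^d$ and $\bw_0=0$.

\begin{proof}[Proof of Theorem~\ref{thm:lowgap}]
Let $P=(1-1/\tau)\bI+\Pi/\tau$. Its relaxation time is $\tau$, and $\E|A_T|\le1+T/\tau$. Put $\epsilon=\frac14\min\{1,\sqrt{\tau/T}\}$. Take $d=1$, $\Z=\{-D,D\}$ and $f(w;z)=G|w-z|$. For $s\in\{-1,1\}$, let $\Pr_s(z=D)=(1+s\epsilon)/2$. The risk equals $G(D-s\epsilon w)$ on $[-D,D]$ and is minimized at $sD$. By convexity, every $w$ with $sw\le0$ has excess risk at least $GD\epsilon$.

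The Kullback--Leibler divergence between the two laws of one example is $\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le4\epsilon^2$. Given the indices, the estimator sees $|A_T|$ independent examples. So the divergence between the two laws of its input is at most $4\epsilon^2\E|A_T|\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Hence $\Pr_s(s\hat\bw\le0)\ge1/4$ for some $s$, and for this $s$ the excess risk is at least $GD\epsilon/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowkernel}]
Let $m=\lfloor n/(4\log n)\rfloor$ and $p=\epsilon\log(n)/n$, so that $pm\ge\epsilon/8$ for large $n$. Partition the states into $[m]$ and its complement, and let $P_0$ move to a uniform state in the current part. Define $P=(1-p)P_0+p\Pi$ and start from $i_1=1$. This matrix is symmetric with positive entries. For $k\ge1$,
\[
P^k=(1-p)^kP_0+\big(1-(1-p)^k\big)\Pi,\qquad\text{so}\qquad P^k(x,y)\le\frac1n+\frac{(1-p)^k}m .
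\]
The bounds $(1-p)^k\le1/(pk)$ and $\sum_{k\ge1}(1-p)^k\le1/p$ give \eqref{eq:critical}.

Let $h=\lfloor n/2\rfloor$, and let $E$ be the event that $A_h=A_n=[m]$. By requiring that all transitions up to time $n$ use $P_0$, we get, for large $n$,
\[
\Pr(E)\ge(1-p)^n\big(1-m(1-1/m)^{h-1}\big)=(1-o(1))\,n^{-\epsilon}\ge n^{-\epsilon}/2 .
\]

\noindent\textbf{Case 1: $\eta<n^{-3/4}$.} Take $d=1$ and $f(w;z)=s|w-1|$ with $s=\min\{1,1/(2\eta n)\}$. Then $\bw_t=t\eta s\le1/2$ for $t\le n$, so the excess risk is at least $s/2\ge n^{-1/4}/4$.

\smallskip\noindent\textbf{Case 2: $\eta\ge n^{-3/4}$.} As in \cite{koren,vansover}, the iterate will record the examples it has read. Let $z$ be uniform on $\Z=[2n]$. Index the coordinates of $\R^d$ by the words $\omega$ over $\Z$ of length $1,\dots,n$. Let $\Omega_z$ be the set of words that are longer than $h$ and do not contain the letter $z$. Define
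\[
f(\bw;z)=\max\Big\{\max_\omega\bw(\omega),\ \Big(\sum_{\omega\in\Omega_z}\bw(\omega)^2\Big)^{1/2}\Big\}.
\]
This loss is convex, nonnegative and $1$-Lipschitz, and it vanishes at $\bw^*=0$.

For a possibly empty word $\omega$, let $\mathbf x_\omega=-\eta\sum_{\omega'}\be_{\omega'}$, where the sum is over the nonempty prefixes of $\omega$, including $\omega$ itself. These points are distinct. Whenever $\omega$ has length less than $n$ and $f(\mathbf x_\omega;z)=0$, set $\partial f(\mathbf x_\omega;z)=\be_{\omega z}$, where $\omega z$ is $\omega$ followed by $z$. This is a subgradient, because $f(\bw;z)\ge\bw(\omega z)=\langle\be_{\omega z},\bw-\mathbf x_\omega\rangle$ for all $\bw$. Elsewhere use the subgradient of least norm.

Suppose $E$ occurs, and let $\omega_t=z_{i_1}\cdots z_{i_t}$. We claim that $\bw_t=\mathbf x_{\omega_t}$ for $t\le n$. This holds for $t=0$. Assume it for $t-1$. Every prefix of $\omega_{t-1}$ longer than $h$ contains all of $z_1,\dots,z_m$, and hence contains $z_{i_t}$. Thus $f(\bw_{t-1};z_{i_t})=0$, and the update gives $\bw_t=\mathbf x_{\omega_t}$.

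It follows that $\bar\bw_n(\omega_t)=-\eta(n-t+1)/n$. At least half of the letters $z\in\Z$ differ from all of $z_1,\dots,z_m$. For each of them, $\omega_t\in\Omega_z$ for all $h<t\le n$, so
\[
f(\bar\bw_n;z)^2\ge\frac{\eta^2}{n^2}\sum_{j=1}^{n-h}j^2\ge\frac{\eta^2n}{24}.
\]
Therefore $F(\bar\bw_n)\ge\eta\sqrt n/10$ on $E$. Since $F\ge0=F(\bw^*)$, the expected excess risk is at least $n^{-\epsilon}\eta\sqrt n/20\ge n^{-1/4-\epsilon}/20$.
\end{proof}

\end{document}
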